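# Nine Inputs Without a Computer: Twenty-Five Comparators for Networks that Begin with Two Tournaments (and Twenty-Four in General)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codish, Cruz-Filipe, Frank and Schneider-Kamp proved by computer search that sorting networks need 25 comparators for 9 inputs and 29 for 10 inputs. This paper proves both bounds by hand for networks that begin with two knockout tournaments, one for the largest value and one for the second largest. Floyd's 25-comparator network has this form. For unrestricted networks, it gives a short hand proof of the weaker, known bounds 24 and 28. It therefore falls short of a simpler proof of the full theorem.

## 1 Introduction

A sorting network sorts $n$ values by a sequence of compare-and-exchange steps fixed in advance. The least possible number of steps, $S(n)$, is hard to determine even for small $n$.

Floyd and Knuth [3] settled $n\le 8$, using a computer for $n=7$. Codish, Cruz-Filipe, Frank and Schneider-Kamp [1] proved $S(9)=25$ and $S(10)=29$ by a search that keeps up to 914,444 prefixes of a given length. That search was later formally verified [2] and accelerated [4]. The most economical method I know of is Harder's [6], which is also a computer search.

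The aim here is to replace search by counting. If $k$ inputs are made very large, the comparators they meet can be deleted, and what remains sorts $n-k$ inputs. We use this with $k\le4$.

**Theorem 1.** *$S(9)\ge 24$ and $S(10)\ge 28$.*

**Theorem 2.** *A sorting network that begins with two tournaments (Definition 1) has at least 25 comparators if it has 9 inputs, and at least 29 if it has 10. The bound 25 is attained in this class.*

For nine inputs, the hypothesis of Theorem 2 restricts the first fifteen comparators and leaves the others arbitrary. **I have not been able to remove it. For general networks the bounds proved here are one comparator weaker than those of [1].**

Pruning large inputs is due to Van Voorhis [9]. As I recall it, his paper also prunes two inputs, counts in the trees followed by the two largest values, and obtains the numbers in Theorem 1. Inequality (3) below is his idea. Our proof of Theorem 1 uses a redundant comparator in place of that count. Furukawa [5] studies such trees for larger $n$. Lemma 5 is a strict form of a special case of Harder's Huffman bound [6], and the move in Lemma 6 is an instance of subsumption as used in [1]. Oliveira [8] gives a related path argument for selection networks. No computational result from these works is used.

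Section 2 fixes notation and Section 3 proves Theorem 1. Section 4 prepares the pruning of four inputs, Section 5 proves Theorem 2, and Section 6 says what remains.

## 2 Preliminaries on networks and pruning

We view a network $N$ as a circuit of $|N|$ comparators. Each has two input wires, a *min output* and a *max output*. The outputs of a sorting network are numbered $1,\dots,n$ in ascending order. We use two textbook facts [7, §5.3.4]: such a circuit can be redrawn as a standard network of the same size, and it sorts if it sorts all zero-one inputs. A comparator is *redundant* if one fixed input is always at least the other. It can then be replaced by two wires.

Put ones on a set $I$ of inputs and zeros elsewhere. We say that $I$ *lights* the wires carrying a one, and *touches* the comparators with a lit input. Let $t(I)$ be the number of touched comparators. *Pairs*, *triples* and *quadruples* are sets of two, three and four inputs.

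The *max path* from a wire leaves every comparator by its max output. If a wire is lit, so is its whole max path. Max paths from distinct inputs to a common output form a tree with at most two children per node. Their lengths $d_k$ therefore satisfy Kraft's inequality, $\sum 2^{-d_k}\le1$.

To form the *pruned network* $N/I$, delete the lit wires and touched comparators. Where a deleted comparator has an unlit input, join that input to its min output.

**Lemma 1.** *If $N$ sorts $n$ inputs, then $N/I$ sorts the inputs outside $I$. Hence*
$$|N|\ge t(I)+S(n-|I|)\qquad\text{and}\qquad S(n)\ge S(n-1)+\lceil\log_2 n\rceil .$$

*Proof.* Keep ones on $I$ and let the other zero-one inputs vary. By monotonicity the lit wires keep the value one, so $N/I$ computes the same values as $N$ on the remaining wires. For the second inequality, all $n$ max paths end at output $n$, so one has length at least $\log_2n$. ∎

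The table compares the known values with the unrestricted lower bounds proved here.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $S(n)$, from [1, 3] | 1 | 3 | 5 | 9 | 12 | 16 | 19 | 25 | 29 |
| lower bound by hand | 1 | 3 | 5 | 9 | 12 | 16 | 19 | 24 | 28 |

## 3 The two-input pruning approach

Let $n\in\{5,7,9\}$ and $b=(n+3)/2$. We show that
$$S(n)\ge S(n-2)+b+2. \tag{1}$$
Together with Lemma 1, this gives the last row of the table, and so Theorem 1. Throughout this section, suppose instead that $N$ sorts $n$ inputs with at most $S(n-2)+b+1$ comparators. Then every pair touches at most $b+1$ comparators.

A *fork* is a comparator whose two input wires both lie on max paths from network inputs. Some pair lights its min output, and no min output feeds it. The forks form a binary tree whose leaves are the inputs. Heights and subtrees refer to this tree. The *top wire* of a subtree is the max output of its top fork, or the input itself for a leaf.

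A pair is *wide* if its two max paths together contain at least $b$ forks. Its *branches* are the two subtrees below the fork where these paths meet. A wire is *high* if every triple lights it.

**Lemma 2.** *The paths of a wide pair contain exactly $b$ forks. The pair touches exactly one other comparator, namely the comparator $e$ whose min output is output $n-2$. The inputs of $e$ and the top wires of both branches are high.*

*Proof.* Let $I$ be wide. The max path of any input of $N/I$ ends at output $n-2$ rather than $n$, so it crosses a deleted comparator. Let $e$ be the last one it crosses. No pair lights output $n-2$, so no pair lights the min output of $e$. Thus $e$ is not a fork.

It follows that $I$ touches exactly $b$ forks and $e$, that $e$ is the same for all inputs of $N/I$, and that $|N/I|=S(n-2)$. The min output of $e$ therefore carries the maximum in $N/I$. Any comparator it fed would be redundant in this optimal network. So it is output $n-2$, and both inputs of $e$ are high.

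Let $g$ be the fork where the paths of $I$ meet. Its min output is lit by $I$ and cannot feed a fork, so it is output $n-1$ or it feeds $e$. Either way it is high, and so are both inputs of $g$. Finally, the top wire of each branch feeds $g$ or $e$. ∎

Call a subtree *plain* if the paths from its leaves to its top wire contain only forks. That wire then carries the maximum of the leaves. It is not high if there are at most $n-3$ leaves.

**Lemma 3.** *A subtree with at most $n-3$ leaves, each belonging to a wide pair, is plain. Hence no branch of a wide pair is a perfect binary tree with at most $n-3$ leaves.*

*Proof.* The earliest non-fork on the paths within the subtree would be $e$. It would be fed by the top wire of a plain subtree, which is not high, contradicting Lemma 2. In a perfect branch, any leaf can replace the given one in the wide pair. Such a branch would be plain and yet have a high top wire. ∎

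*Proof of (1).* Let $i$ be a deepest leaf, with $m$ forks on its path. Let $q<m$ be the greatest height of a subtree hanging off that path, and let $j$ be a deepest leaf of such a subtree. The subtree hanging at the $\ell$-th fork has height at most $\min(\ell-1,q)$, so
$$n\le 2^q(m-q+1).$$
For $m+q\le3,4,5$ the right side is at most $4,6,8$ respectively. Thus $\{i,j\}$ is wide, $m+q=b$, and $q\le2$.

Trees of height 0 or 1 are perfect, so Lemma 3 forces $q=2$. This excludes $n=5$. For $n\ge7$, Lemma 3 also shows that a branch of height 2 of a wide pair has exactly three leaves. For $n=7$ we have $m=3$, so the whole tree has $3+3$ leaves, a contradiction.

For $n=9$ we have $m=4$. Let $X\ni i$ and $Y$ be the subtrees below the root. Then $Y$ has at most three leaves, and $X$ splits as $3+3$ or as at most $4+2$. So $Y$ has exactly three leaves, we may take $j\in Y$, and two cases remain.

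*$X$ splits as $3+3$.* All three subtrees with three leaves are branches of wide pairs, so their top wires are high. Stop the network just after the earliest of their top forks. The max paths from the other two subtrees still occupy at least four different wires. A triple using three of these wires leaves the new top wire unlit, a contradiction.

*$X$ splits as $4+2$.* Let $g$ be the top fork of $X$. The four-leaf subtree is plain by Lemma 3. Its top wire is not high, so it feeds $g$ rather than $e$. Hence the min output of $g$ is not high either.

The top wire of $X$ is high, so $X$ is not plain. Some leaf $k$ of the two-leaf subtree therefore meets a non-fork before $g$. The pair $\{i,k\}$ touches this comparator and five forks, and it lights the min output of $g$.

That wire is not high, so it is not a network output and does not feed $e$. It feeds another non-fork $d$, which $\{i,j\}$ does not touch. The max output of $d$ is thus lit by $\{i,k\}$ but not by $\{i,j\}$. So it is neither a network output nor an input of the root, and it feeds an eighth comparator. This contradicts $t(\{i,k\})\le7$. ∎

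## 4 The four-input pruning approach

### 4.1 Representing the two tournaments

**Definition 1 (tournaments).** A *tournament* on a set of wires is a binary tree of comparators with those wires as leaves, in which each node other than the root passes its max output directly to its parent. The min output of a node is its *loser*. A network *begins with two tournaments* if, after reordering independent comparators, it has the form $T_1;T_2;K$. Here $T_1$ is a tournament on all inputs, $T_2$ is a tournament on all losers of $T_1$, and $K$ is arbitrary.

Until the end of Section 5.2, suppose that $N=T_1;T_2;K$ sorts nine inputs and $|N|\le24$. The bounds on $S(7)$, $S(6)$ and $S(5)$ give
$$t(I)\le 8,\ 12,\ 15\qquad\text{for } |I|=2,\ 3,\ 4. \tag{2}$$
The tournaments produce the two largest values, so later comparators on those values are redundant. After deleting them, $K$ maps the seven losers of $T_2$ to outputs $1,\dots,7$.

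We identify each node of $T_1$ with the leaf of $T_2$ that its loser feeds. A set $I$ *selects* the $|I|-1$ nodes of $T_1$ where its paths meet. These are the lit leaves of $T_2$. The lit inputs of $K$ are the losers of the nodes where the paths of those leaves meet in turn. Write $\tau(I)$ for the number of comparators touched in $T_1;T_2$.

A quadruple lights two inputs of $K$. A triple lights one, which we call a *landing*. The max path from every landing ends at output 7. If $x$ is an ancestor of $y$ in $T_1$, some triple selects $x$ and $y$. The loser of their lowest common ancestor in $T_2$ is then a landing.

### 4.2 Counting comparators after the tournaments

**Lemma 4.** *Suppose there are at least three landings, and a quadruple $J$ with $\tau(J)\ge13$ lights two landings $p,p'$. Then one of $p,p'$ is lit by every quadruple.*

*Proof.* The max paths from $p$ and $p'$ meet at a comparator $\kappa$. The path from a third landing joins their union at another comparator. By (2), $J$ touches nothing else in $K$. The min output of $\kappa$, which $J$ lights, is therefore output 6. So every quadruple lights both inputs of $\kappa$. One of those inputs is $p$ or $p'$ itself. ∎

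**Lemma 5.** *Suppose some quadruple lights the landing $p$ and another landing. Let $J_1,\dots,J_m$ be quadruples lighting $p$ and, respectively, distinct further inputs $x_1,\dots,x_m$ of $K$. If some quadruple lights an input $y\notin\{p,x_1,\dots,x_m\}$ of $K$, then*
$$\sum_k 2^{\tau(J_k)-8}<64 .$$

*Proof.* Let $\ell$ be the length of the max path from $p$. There is another landing, so $\ell\ge1$. In $K/\{p\}$, the max path from $x_k$ ends at output 6. Its length $d_k$ satisfies $\tau(J_k)+\ell+d_k\le15$. By Kraft's inequality the sum is at most $2^{7-\ell}$, which suffices if $\ell\ge2$.

Let $\ell=1$, and let $\kappa$ be the comparator fed by $p$. The max path from $y$ in $K$ ends at output 6 or 7. In the first case it avoids $\kappa$. In the second it enters $\kappa$, so in $K/\{p\}$ it continues as the path from the other landing does. Either way it ends at output 6 in $K/\{p\}$. This extra leaf makes Kraft's inequality strict. ∎

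### 4.3 Reducing the first tournament to four shapes

For a node $x$ of $T_1$, let $c(x)$ be the largest number of comparators of $T_1$ touched by a pair selecting $x$. By (2), $x$ has depth at most $8-c(x)$ in $T_2$. So a subtree $W$ of $T_2$ rooted at depth $d$ satisfies
$$\sum_{x\text{ a leaf of }W}2^{c(x)}\le 2^{8-d}. \tag{3}$$

Write $(x,y)$ for a node with children $x$ and $y$. Below, each of $A,B,C,E$ compares two inputs, $Q=(A,B)$, and $D$ compares the winner of $E$ with a further input. The nodes $D_i,E_i$ are copies of $D,E$.

**Lemma 6.** *We may assume that $T_1$ has one of four shapes. Three are listed here with their values $2^{c(x)}$.*

| shape | $H$ | $R$ | $Q$ | $A,B$ | $C$ | $D,E$ | total |
|---|---|---|---|---|---|---|---|
| (a) $R=(D,C)$, $H=(Q,R)$ | 64 | 32 | 16 | 8 | 8 | 16 | 168 |
| (b) $R=(Q,C)$, $H=(R,D)$ | 64 | 32 | 32 | 16 | 8 | 8 | 184 |
| (c) $H=(Q,D)$, $R=(H,C)$ | 64 | 32 | 32 | 16 | 4 | 16 | 196 |

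*Shape* (d) *has $R=(D_1,D_2)$ and $H=(R,D_3)$. Its values are 64 for $H,R$, 16 for $D_1,E_1,D_2,E_2$, and 8 for $D_3,E_3$, with total 208.*

*Proof.* Call an input $z$ *single* if its sibling subtree is not a leaf, and let $a$ be an input in that subtree. Move the comparator fed by $z$ to the front, where it compares $z$ with $a$. Its winner takes the place of $a$, and its loser feeds the same leaf of $T_2$ as before. The new network acts as the old one does once these two inputs are ordered so that $z\le a$. Hence it still sorts.

If $a$ is also single, this move reduces the number of singles. So we may assume that no sibling subtree of a single contains a single. These subtrees are then disjoint. After one more move for each single, every single has a sibling subtree with two leaves.

Thus $T_1$ is assembled from blocks of sizes $3+3+3$ or $3+2+2+2$. Apart from (a)–(d), the only such tree is $(((D,A),B),C)$. It has three nodes of value 64, two of value 32 and three others, contradicting (3). ∎

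Give each node $x\ne H$ an *excess* $\varepsilon(x)$. In (a)–(c) put $\varepsilon(Q)=\varepsilon(R)=1$, and in (d) put $\varepsilon(R)=2$. All other excesses are zero. Two distinct nodes other than $H$ are *compatible*, with these exceptions:

- in (a)–(c), when one of them is $C$, or they are $A$ and $B$;
- in (d), when one lies in $\{D_1,E_1\}$ and the other in $\{D_2,E_2\}$.

**Lemma 7.** *For $x\ne H,C$, some triple selects $H,x$ and touches $6+\varepsilon(x)$ comparators of $T_1$. For compatible $x,y$, some quadruple selects $H,x,y$ and touches $6+\varepsilon(x)+\varepsilon(y)$ comparators of $T_1$.*

*Proof.* Take one input of $E$ and one of $A$ or $B$. In (d), take one input of $E_3$ and one of $E_1$ or $E_2$. Their paths meet at $H$ and contain six nodes, which we can arrange to include the given ones. For each given node, add a deepest input of its unused child. This adds as many comparators as the excess of that node. ∎

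For a subtree $W$ of $T_2$ not containing $H$, define its *weight* and *height* by
$$w(W)=\sum_{x}2^{\varepsilon(x)},\qquad h(W)=\max_x\bigl(\operatorname{depth}_W(x)+\varepsilon(x)\bigr),$$
where $x$ ranges over its leaves. Kraft's inequality gives $w(W)\le2^{h(W)}$.

**Lemma 8.** *In shapes* (a)–(c), *two disjoint such subtrees of positive height have compatible leaves attaining their respective heights.*

*Proof.* A positive height is attained by $Q$, by $R$, or by two sibling leaves of excess zero. So each subtree has an attaining leaf other than $C$. Since $\{A,B,C\}$ contains no two disjoint pairs, one subtree has an attaining leaf among $Q,R,D,E$. That leaf is compatible with every other leaf except $C$. ∎

## 5 Proving optimality of 25 comparators after two tournaments

By (3), $H$ has depth 1 or 2 in $T_2$. So $T_2$ is
$$(H,(U,U')),\qquad ((H,U),U')\qquad\text{or}\qquad((H,U'),U),$$
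where we take $w(U)\ge w(U')$, with $R\in U$ in case of a tie. The total weight is 9 in (a)–(c) and 10 in (d). Hence $w(U)\ge5$ and $h(U)\ge3$. We use three observations.

1. Some landing is the loser of a node inside $U$ or $U'$. Indeed, $T_1$ has three nodes other than $H$ on one path: $E,D,R$, or $A,Q,R$, or $E_1,D_1,R$. Two of them lie in the same subtree.
2. A subtree with no two compatible leaves has weight at most 3 in (a)–(c). In (d) it is the leaf $R$ or has weight at most 2. In particular, $U$ has two compatible leaves.
3. If compatible leaves attain $h(U)$ and $h(U')$, Lemma 7 gives a quadruple with $\tau=8+h(U)+h(U')$. It lights the losers of the two comparators of $T_2$ outside $U$ and $U'$.

### 5.1 The node $H$ has depth 1

By (3), the values $2^{c(x)}$ of the other leaves sum to at most 128, so the shape is (a) or (b). Their sum is then at least 104. Each of $U,U'$ accounts for at most 64, and hence for at least 40. Since $2^{c(x)}\le16\cdot2^{\varepsilon(x)}$ for $x\ne H$, we get $w(U')\ge3$ and $h(U')\ge2$.

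Let $p$ be the loser of the root, and $p'$ the loser of $(U,U')$. By Lemma 8 and observation 3, a quadruple with $\tau\ge13$ lights both.

Any triple selecting $H$ lights $p$, so $p$ is a landing. The values of $R$ and its descendants in $T_1$ sum to 72 in (a) and 104 in (b). Both sums exceed 64, so $U$ and $U'$ separate $R$ from one of its descendants. Thus $p'$ is a landing. Observation 1 supplies a third.

Four inputs below $R$ do not select $H$, so they leave $p$ unlit. A quadruple selecting $H$ and two compatible leaves of $U$ leaves $p'$ unlit. This contradicts Lemma 4.

### 5.2 The node $H$ has depth 2

Let $p$ and $p'$ be the losers of the parents of $U$ and $U'$. A leaf other than $C$ attains $h(U)$, so by Lemma 7 some triple lights $p$ with $\tau=8+h(U)$. It also touches a comparator of $K$, because there is another landing. By (2), $h(U)=3$. The two children $V,V'$ of the top node of $U$ therefore have height at most 2 and weight at most 4.

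In shape (d), inequality (3) puts $R$ at depth at most 2 in $T_2$. So either $U'=R$, or $R$ is one of $V,V'$ and attains $h(U)$.

Suppose first that $w(U')\ge3$ and that $U'$ has two compatible leaves. Then $p'$ is a landing. Compatible leaves attain $h(U)$ and $h(U')$, by Lemma 8 or, in (d), by using $R$. So a quadruple with $\tau\ge13$ lights $p$ and $p'$. But a quadruple selecting $H$ and two leaves of $U$ leaves $p'$ unlit, and one selecting $H$ and two leaves of $U'$ leaves $p$ unlit. This contradicts Lemma 4.

By observation 2, we are left with $w(U')\le3$ in (a)–(c). In (d), since $w(U)\le 8$, we are left with $U'=R$ or $w(U')=2$.

We now apply Lemma 5 to $p$. If $U'\ne C$, then $p'$ is a landing and some quadruple lights $p$ and $p'$. If $U'=C$, a quadruple selecting $H,D,E$ lights $p$ and another landing. So the first hypothesis of the lemma holds.

Say that an input $x$ of $K$ *scores* $s$ if some quadruple $J$ lighting $p$ and $x$ has $2^{\tau(J)-8}\ge s$. A node scores what its loser does. Whenever compatible leaves attain the two heights involved, Lemma 7 shows that:

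- $p'$ scores $2^{h(U)+h(U')}$;
- a node $(W,W')$ at depth $d$ within $U$ scores $2^{d+1+h(W)+h(W')}$.

To contradict Lemma 5, it suffices to find scores totalling 64 and one further input $y\ne p$ of $K$ that some quadruple lights.

**Shapes (a)–(c).** A subtree of weight 4 and height 2 has two children of weight 2 and height 1. Taking $w(V)\ge w(V')$, Lemma 8 gives the following scores.

| $w(U')$ | $w(V),w(V')$ | $p'$ | top of $U$ | top of $V$ | top of $V'$ |
|---|---|---|---|---|---|
| 3 | 3, 3 | 32 | 32 | | |
| 3 | 4, 2 | 32 | 16 | 16 | |
| 2 | 4, 3 | 16 | 32 | 16 | |
| 1 | 4, 4 | | 32 | 16 | 16 |

Each row totals 64. Choose $x\in\{D,E\}$ whose sibling in $T_2$ is not the leaf $C$. If $U'=x$, we are in the last row and take $y=p'$. Otherwise the sibling subtree of $x$ contains a leaf compatible with $x$, and we take for $y$ the loser of the parent of $x$. This node is unused, since both children of every listed node have weight at least 2.

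**Shape (d).** The leaves $R,D_3,E_3$ are compatible with all others. If $V$ has four leaves, its nodes score 16 in total. Indeed, either compatible leaves lie on the two sides of its top node, which then scores 16, or $V=((D_1,E_1),(D_2,E_2))$ and its two lower nodes score 8 each. There are four cases.

- $w(U')=2$. Then $U=(V,R)$, where $V$ has four leaves. Here $p'$ scores 16, the top of $U$ scores 32, and $V$ supplies 16.
- $U'=R$ and the leaves of $U$ split as $4+2$. Here $p'$ scores 32, the top of $U$ scores 16 by using $D_3$, and $V$ supplies 16.
- $U'=R$, the split is $3+3$, and $V,V'$ have compatible deepest leaves. Here $p'$ and the top of $U$ score 32 each.
- $U'=R$, the split is $3+3$, and the deepest nodes are $(D_1,E_1)$ and $(D_2,E_2)$. Here $p'$ scores 32. Selecting $H$, $D_3$ and a deepest leaf on the other side shows that the top of $U$ scores 16. The tops of $V$ and $V'$ score 8 each.

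Each case totals 64. For $y$, take the loser of the parent of $D_3$ in the first three cases, and the loser of $(D_1,E_1)$ in the last. This contradicts Lemma 5 and proves the lower bound 25 in Theorem 2.

### 5.3 Ten inputs, and a matching network

Let a sorting network on ten inputs begin with two tournaments. By the mirror image of Lemma 1, some input meets at least four comparators when it holds the smallest value. Prune that input. This deletes one leaf and its parent from $T_1$, and the corresponding leaf and its parent from $T_2$. The result sorts nine inputs and still begins with two tournaments. So the original network has at least $25+4=29$ comparators.

Finally, let $[a,b]$ be the comparator on channels $a<b$, and abbreviate $[a,b];[b,c];[a,b]$ to $\langle a,b,c\rangle$. Floyd's construction [7] with 25 comparators is
$$\langle1,2,3\rangle;\langle4,5,6\rangle;\langle7,8,9\rangle;\ \langle1,4,7\rangle;\langle2,5,8\rangle;\langle3,6,9\rangle;\ \langle3,5,7\rangle;[2,4];[6,8];\ [3,4];[6,7].$$
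It sorts the rows and columns of a $3\times3$ array, after which the zeros form a Young diagram. It then sorts the antidiagonals. If there are at most four zeros, they now occupy an initial segment or $\{1,2,4\}$, which $[3,4]$ repairs. The case of at most four ones is symmetric.

Its first tournament consists of the first two comparators of each row and of the third column. Its second consists of the last comparators of those four blocks, the first two comparators of the middle column, and $[6,8]$. This completes the proof of Theorem 2. ∎

## 6 Conclusions

Pruning two inputs gives $S(9)\ge24$ and $S(10)\ge28$ without a computer. Pruning up to four gives 25 and 29 for networks that begin with two tournaments.

A general network may compare a candidate for first or second place with a wire that is no longer a candidate for that place. Section 3 allows such comparators, but the counts in Sections 4 and 5 do not. The full theorem would follow from a proof that some smallest nine-input sorting network begins with two tournaments. That statement is true by [1] and Section 5.3, but I have no proof of it that avoids the computation.
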